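# INTERLEAVED MINIMAX CURRICULUM LEARNING: OPTIMAL ACCURACY FROM A SINGLE GREEDY PASS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Minimax curriculum learning (MCL) minimizes $g(w)$, the largest sum of loss and submodular diversity attained by $k$ training samples. For $\beta$-strongly convex losses, Zhou & Bilmes (2018) proved that alternating greedy selection with gradient descent, if it converges, ends within squared distance $\frac{2}{e-1}\cdot\frac{g(w^*)}{k\beta}$ of the minimizer $w^*$. We show that the best dimension-free constant attainable by an efficient algorithm is $1/e$, and more generally $\kappa/e$ at curvature $\kappa$. Our randomized algorithm needs no convergence assumption. It also approximates the minimax value within a factor arbitrarily close to $1+1/e$, below the hardness threshold $e/(e-1)$ of general convex-submodular problems. The algorithm takes its gradient steps inside the greedy loop. For smooth, strongly convex losses and large $k$, the whole run consists of $k$ single-sample gradient steps and a number of function evaluations linear in the size of the data set. Improving either constant requires exponentially many queries, and is NP-hard for explicit coverage functions.

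## 1 INTRODUCTION

A curriculum presents training data to a learner in a chosen order. The order may be fixed beforehand (Bengio et al., 2009) or adapted to the learner's losses (Kumar et al., 2010). In MCL (Zhou & Bilmes, 2018), a teacher looks for samples that are both hard and diverse. Let $V$ be a set of $n\ge k$ samples, let $\ell_i:\mathbb R^m\to\mathbb R_+$ be the loss on sample $i$, and let $F$ be a monotone submodular function with $F(\emptyset)=0$. For a weight $\lambda\ge0$, one stage of MCL solves

$$\min_{w\in\mathbb R^m} g(w),\qquad g(w)\triangleq\max_{|A|\le k}G_w(A),\qquad G_w(A)\triangleq\sum_{i\in A}\ell_i(w)+\lambda F(A). \tag{1}$$

We write $w^*$ for a minimizer, assumed to exist, and $g^*=g(w^*)$.

Evaluating $g$ is NP-hard, so Zhou & Bilmes take gradient steps on an $\alpha$-approximate maximizer of $G_w$. Their main theorem says that if the losses are $\beta$-strongly convex and this process reaches a point $\hat w$ of zero gradient, then

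$$\|\hat w-w^*\|^2\le\frac{2}{k\beta}\Big(\frac1\alpha-1\Big)g^*. \tag{2}$$

Greedy selection has $\alpha=1-1/e$, or $\alpha=(1-e^{-\kappa})/\kappa$ at curvature $\kappa$ (Conforti & Cornuéjols, 1984).

The closest later work is that of Adibi et al. (2022), who allow any objective that is convex in $w$ and monotone submodular in $A$. For smooth objectives they obtain $(1-1/e)g(\hat w)\le g^*+\epsilon$ from $O(\epsilon^{-2})$ greedy runs. Under strong convexity this gives a finite-time form of Eq. (2), with the same constant $2/(e-1)$. They also prove that improving the factor $1-1/e$ is NP-hard in their general class.

Another line of work treats a submodular term separately from the rest of an objective. Sviridenko et al. (2017) maximize a submodular plus a modular function while essentially losing only on the submodular part. This yields the optimal ratio $1-\kappa/e$. Mitra et al. (2021) replace the modular part by a concave one. These results concern the value obtained by the maximizing player. They do not determine how accurately $w^*$ can be located, and using them as subroutines costs a full maximization for each model update.

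### 1.1 Our Approach: Interleaved Minimax Curriculum Learning

We let the student update $w$ each time the teacher adds one sample. The teacher's partial set remains useful as $w$ moves, because $F$ does not depend on $w$. We prove that the resulting accuracy is optimal both in distance and in value. Table 1 lists the worst-case constants.

| | $k\beta\lVert\hat w-w^*\rVert^2/g^*$ | $g(\hat w)/g^*$ |
|---|---|---|
| Zhou & Bilmes (2018); Adibi et al. (2022) | $2/(e-1)\approx1.164$ | $e/(e-1)\approx1.582$ |
| Tight analysis of greedy MCL (Proposition 1) | $2/(2e-1)\approx0.451$ | $e/(e-1)$ |
| **Interleaved MCL (Theorem 1)** | $1/e\approx0.368$ | $1+1/e\approx1.368$ |
| **Lower bound (Theorem 2)** | $1/e$ | $1+1/e$ |

Table 1: Constants for unrestricted curvature, up to an arbitrarily small $\epsilon$.

Several ingredients are borrowed. The curvature decomposition is from Sviridenko et al. (2017), and the time-varying weight on marginal gains is from Feldman (2021) and Harshaw et al. (2019). Choosing at random among the best elements, possibly of a subsample, is from Buchbinder et al. (2014; 2017). Lu et al. (2021) combine such weights with random choice for a submodular function minus a modular cost. The student's analysis is that of online gradient descent (Zinkevich, 2003; Srebro et al., 2010).

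The new step concerns repetitions. Losses are added in Eq. (1) and change over time, so a sample that is still hard may have to be taught again. The teacher then collects its loss several times, which no feasible set can do. Lemma 3 shows that this excess is negligible for every adaptive teacher that never puts probability above $1/k$ on one sample.

Our lower bounds adapt the hidden set of Nemhauser & Wolsey (1978) and the coverage instances of Feige (1998), so that the hidden set determines the location of $w^*$. The paper is theoretical and reports no experiments.

## 2 INTERLEAVED TEACHING AND LEARNING

Write $F(i|A)=F(A\cup\{i\})-F(A)$, which is zero for $i\in A$. We first move the modular part of $F$ into the losses, using $n+1$ queries:

$$c_i(w)\triangleq\ell_i(w)+\lambda F(i|V\setminus i),\qquad H(A)\triangleq\lambda F(A)-\lambda\sum_{i\in A}F(i|V\setminus i).$$

Then $G_w(A)=\sum_{i\in A}c_i(w)+H(A)$. By diminishing returns, $H$ is monotone and submodular, and $H(\emptyset)=0$. Let $H_k\triangleq\max_{|A|\le k}H(A)$.

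Given $\epsilon\in(0,1]$, set $\delta=\epsilon/6$ and

$$(b,N,M)=\begin{cases}\big(\lceil\delta^{-2}\rceil,\ 1,\ 1\big)&\text{if }k\ge\delta^{-2},\\[2pt] \big(k,\ \lceil\delta^{-2}\rceil,\ \lceil k^2\delta^{-2}\ln(2n)\rceil\big)&\text{otherwise.}\end{cases}$$

A pass has $T=kN$ steps, with weights $\rho_t=(1-1/T)^{T-t}$. Let $W$ be a closed convex set containing $w^*$, and let $\Pi_W$ be the Euclidean projection onto it. The symbol $\nabla\ell_i$ denotes a fixed choice of subgradient.

**Algorithm 1** Interleaved MCL

1. **Input:** $w_0\in W$, step size $\eta$, number of passes $p$, accuracy $\epsilon$. Set $w_1\leftarrow w_0$.
2. In each of the $p$ passes, do the following for $t=1,\dots,T$, and then set $w_1\leftarrow w_{T+1}$.
   - Draw independent sets $R^1,\dots,R^M$. Each is formed by keeping each earlier draw $i_1,\dots,i_{t-1}$ of this pass independently with probability $1/N$.
   - Independently draw a uniformly random pool $P\subseteq V$ of size $\lfloor nb/k\rfloor$.
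   - Score each $i\in P$ by $\hat s_t(i)=c_i(w_t)+\frac{\rho_t}{M}\sum_{j=1}^M H(i|R^j)$.
   - Choose $i_t$ uniformly among the $b$ highest-scoring elements of $P$.
   - Update $w_{t+1}\leftarrow\Pi_W\big(w_t-\eta\nabla\ell_{i_t}(w_t)\big)$.
3. **Output:** the average $\hat w$ of the $pT$ points at which subgradients were taken.

When $k\ge\delta^{-2}$, the set $R^1$ is simply the set of samples chosen so far. A pass then takes $k$ gradient steps and $O(n/\epsilon^2)$ evaluations of $F$ and of individual losses. For smaller $k$, a pass takes $O(k/\epsilon^2)$ gradient steps and $O(nk^3\epsilon^{-4}\log 2n)=O(n\epsilon^{-10}\log 2n)$ evaluations.

### 2.1 Submodular Maximization against a Moving Model

The curvature of a monotone submodular function $G$ is the least $\kappa_G\in[0,1]$ such that $G(i|V\setminus i)\ge(1-\kappa_G)G(\{i\})$ for all $i$. From now on, $\kappa$ is any upper bound in $[0,1]$ on the curvature of $G_{w^*}$. Since losses are nonnegative, $\kappa=\kappa_F$ is always valid.

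**Lemma 1.** *We have $H_k\le\kappa g^*$ and $H_k\le\lambda\kappa_F\max_{|A|\le k}F(A)$.*

The next two lemmas describe one pass from an arbitrary starting point. Neither uses convexity. Let $R_t$ be the set obtained by keeping each of the draws $i_1,\dots,i_t$ independently with probability $1/N$. Let $\Phi_t$ be the expectation of $H(R_t)$ over this thinning alone. For $N=1$, this is just $H(\{i_1,\dots,i_t\})$.

**Lemma 2.** *The draws of a pass satisfy*

$$\mathbb E\Big[\frac1N\sum_{t=1}^Tc_{i_t}(w_t)+\Phi_T\Big]\ge(1-\delta)\Big(\frac1T\sum_{t=1}^T\mathbb E\,g(w_t)-\frac{H_k}{e}\Big)-\delta H_k .$$

**Lemma 3.** *For every fixed $w$, the draws of a pass satisfy*

$$\mathbb E\Big[\frac1N\sum_{t=1}^Tc_{i_t}(w)+\Phi_T\Big]\le\frac{g(w)}{1-\delta}.$$

The three lemmas are proved in Appendices 3.1–3.3. Lemma 2 says that the draws are nearly as hard for the moving model as the best set at each step would be. Lemma 3 says that they are hardly harder for $w^*$ than one feasible set. A regret bound for the student connects the two.

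### 2.2 Guarantees after Finitely Many Passes

Let $L,\Gamma\ge0$ satisfy

$$\|\nabla\ell_i(w)\|^2\le2L\,\ell_i(w)+\Gamma^2\qquad\text{for all }i\in V,\ w\in W. \tag{3}$$

Nonnegative losses with $L$-Lipschitz gradients satisfy this with $\Gamma=0$ and $W=\mathbb R^m$.

For $\beta>0$, Eq. (3) adds nothing to the assumptions behind Eq. (2). The maximum in Eq. (1) is attained at size $k$, so $g$ is $k\beta$-strongly convex and

$$g(w)-g^*\ge\tfrac{k\beta}{2}\|w-w^*\|^2. \tag{4}$$

Hence $W$ may be the ball of radius $\sqrt{2G_0(V)/(k\beta)}$ about the origin, on which Eq. (3) holds with $L=0$ and some finite $\Gamma$.

**Theorem 1 (Distance and value).** *Let the losses be nonnegative and $\beta$-strongly convex with $\beta\ge0$, and let Eq. (3) hold. For $\eta>0$ with $\eta L\le\epsilon/6$, the output of Algorithm 1 satisfies*

$$\mathbb E\Big[g(\hat w)-g^*+\frac{k\beta}{2}\|\hat w-w^*\|^2\Big]\le\frac{H_k}{e}+\mathcal R,\qquad \mathcal R\triangleq\epsilon g^*+\frac{\|w_0-w^*\|^2}{\eta p}+\eta k\Gamma^2. \tag{5}$$

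*In particular,*

$$k\beta\,\mathbb E\|\hat w-w^*\|^2\le\frac{\kappa}{e}\,g^*+\mathcal R\qquad\text{and}\qquad\mathbb E\,g(\hat w)\le\Big(1+\frac\kappa e\Big)g^*+\mathcal R. \tag{6}$$

See Appendix 3.4 for the proof. The remainder $\mathcal R$ is arbitrarily small for small $\epsilon$, large $p$ and $\eta=p^{-1/2}$. For $\alpha=(1-e^{-\kappa})/\kappa$ we have $2(1/\alpha-1)\ge\kappa$, so the constant of Eq. (2) improves by a factor of at least $e$ at every positive curvature.

The theorem also applies to each stage of a schedule that lowers $\lambda$ and raises $k$. By Eqs. (4) and (5) and Lemma 1, the leading term of the squared distance is at most $\frac{\lambda\kappa_F}{ek\beta}\max_{|A|\le k}F(A)$. This is proportional to $\lambda$ for all losses. The corresponding decay in Corollary 1 of Zhou & Bilmes (2018) requires $\min_i\ell_i/F(\{i\})$ to stay away from zero.

For smooth losses, few passes are needed.

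**Corollary 1.** *Suppose also that $\beta>0$ and that the gradients are $L$-Lipschitz. Let $w_0$ minimize the loss of one uniformly random sample. If all $\ell_i(w)\ge\frac\beta2\|w\|^2$, as under $\ell_2$ regularization, one may instead take $w_0=0$. With $W=\mathbb R^m$, $\eta=\epsilon/(6L)$ and $p=\lceil12L/(\epsilon^2k\beta)\rceil$,*

$$\mathbb E\|\hat w-w^*\|^2\le\Big(\frac\kappa e+2\epsilon\Big)\frac{g^*}{k\beta},\qquad\mathbb E\,g(\hat w)\le\Big(1+\frac\kappa e+2\epsilon\Big)g^*.$$

*If $k\ge36L/(\beta\epsilon^2)$, the run from $w_0$ is a single pass, with $k$ single-sample gradient steps and $O(n/\epsilon^2)$ evaluations in total.*

This is proved in Appendix 3.5. For comparison, a standard greedy run uses $O(nk)$ evaluations to produce one gradient.

### 2.3 Limits on Further Improvements

A sharper analysis of the original greedy loop could not have given Theorem 1. Call $\hat w$ *stationary* if the selection routine, run on $G_{\hat w}$, returns a $k$-set $\hat A$ with $\sum_{i\in\hat A}\nabla\ell_i(\hat w)=0$.

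**Proposition 1.** *With an $\alpha$-approximate selection routine, every stationary point satisfies*

$$k\beta\|\hat w-w^*\|^2\le2\,\frac{1-\alpha}{1+\alpha}\,g^*,\qquad g(\hat w)\le\frac{g^*}{\alpha}.$$

*For greedy selection with worst-case tie-breaking, $k\ge2$ and $\alpha=1-(1-1/k)^k$, neither constant can be lowered, even for quadratic losses in one dimension.*

The value inequality already appears in the proof of Zhou & Bilmes. Appendix 3.6 proves the whole proposition. We now turn to arbitrary algorithms.

**Theorem 2 (Optimality).** *For every $\epsilon\in(0,1/e)$ there is a dimension $m$ for which the following hold.*

*(a) Fix $\kappa\in(0,1]$. There is $\nu>0$ such that, for infinitely many $n$, every randomized algorithm that knows the losses and makes at most $2^{\nu n}$ value queries to $F$ has*

$$k\beta\,\mathbb E\|\hat w-w^*\|^2\ge\Big(\frac\kappa e-\epsilon\Big)g^*$$

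*on some instance with squared losses, and has $\mathbb E\,g(\hat w)\ge(1+\kappa/e-\epsilon)g^*$ on some instance with hinge losses. These instances have $\kappa_F\le\kappa$ and $g^*>0$.*

*(b) Let $F$ be an explicitly given coverage function. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm guarantees $k\beta\|\hat w-w^*\|^2\le(1/e-\epsilon)g^*$ for squared losses, and none guarantees $g(\hat w)\le(1+1/e-\epsilon)g^*$ for hinge losses. The same holds for randomized algorithms and guarantees in expectation, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

The proof occupies Appendices 3.7 and 3.8. The squared-loss instances in (a) have $L=\beta$ and arbitrarily large $k$, so they lie in the single-pass regime of Corollary 1. The dimension $m$ grows as $\epsilon$ shrinks. Thus our constants are optimal among those that, like the one in Eq. (2), do not depend on the dimension.

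## 3 APPENDIX

### 3.1 Proof of Lemma 1

*Proof.* We have $c_i(w^*)=G_{w^*}(i|V\setminus i)\ge(1-\kappa)G_{w^*}(\{i\})$. Subadditivity gives $\sum_{i\in A}c_i(w^*)\ge(1-\kappa)G_{w^*}(A)$. Hence $H(A)\le\kappa G_{w^*}(A)\le\kappa g^*$ for $|A|\le k$. The same argument with $\lambda F$ in place of $G_{w^*}$ gives $H(A)\le\lambda\kappa_FF(A)$. □

### 3.2 Proof of Lemma 2

*Proof.* Let $\mathbb E_t$ denote expectation conditioned on the history before step $t$. Let $d_t(i)$ be the expectation of $H(i|R_{t-1})$ over the thinning, and put $s_t(i)=c_i(w_t)+\rho_td_t(i)$. We regard $\hat s_t(i)\ge0$ as defined for every $i\in V$, so that $\mathbb E_t\hat s_t(i)=s_t(i)$. Let $B$ be a $k$-set attaining $g(w_t)$.

*The pool.* Condition also on $R^1,\dots,R^M$, and let $J=|P\cap B|$. Choose a uniformly random subset of $P\cap B$ of size $\min(b,J)$. Its total score is at most that of the best $b$ elements of $P$. By symmetry, it contains each element of $B$ with probability $\mathbb E\min(b,J)/k$.

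If $b=k$, then $P=V$ and $J=b$. Otherwise $b\ge\delta^{-2}\ge36$, and $J$ is hypergeometric with mean in $[b-1,b]$ and variance at most $b$. Therefore

$$\mathbb E\min(b,J)\ge\mathbb E\min(\mathbb EJ,J)=\mathbb EJ-\tfrac12\mathbb E|J-\mathbb EJ|\ge b-1-\tfrac12\sqrt b\ge(1-\delta)b.$$

In both cases, dividing by $b$ and averaging over $R^1,\dots,R^M$ gives

$$k\,\mathbb E_t\hat s_t(i_t)\ge(1-\delta)\sum_{i\in B}s_t(i). \tag{7}$$

*The estimates.* If $N=1$, then $\hat s_t=s_t$. Otherwise each $H(i|R^j)$ lies in $[0,H_k]$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give

$$\mathbb E_t\max_{i\in V}|\hat s_t(i)-s_t(i)|\le H_k\sqrt{\frac{\ln(2n)}{2M}}\le\frac{\delta H_k}{k}. \tag{8}$$

*One step.* Submodularity and monotonicity give $\sum_{i\in B}d_t(i)\ge H(B)-\Phi_{t-1}$. Thus

$$\sum_{i\in B}s_t(i)+\rho_t\Phi_{t-1}\ge\sum_{i\in B}c_i(w_t)+\rho_tH(B)\ge g(w_t)-(1-\rho_t)H_k.$$

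Together with Eqs. (7) and (8) and $\Phi_{t-1}\ge0$, this yields

$$\mathbb E_t\big[ks_t(i_t)+\rho_t\Phi_{t-1}\big]\ge(1-\delta)\big(g(w_t)-(1-\rho_t)H_k\big)-\delta H_k. \tag{9}$$

*Summation.* We have $\Phi_t-\Phi_{t-1}=d_t(i_t)/N$ and $\rho_{t-1}=(1-1/T)\rho_t$. Hence

$$\rho_t\Phi_t-\rho_{t-1}\Phi_{t-1}=\frac{\rho_td_t(i_t)}{N}+\frac{\rho_t\Phi_{t-1}}{T}.$$

Since $\Phi_0=0$, $\rho_T=1$ and $T=kN$, telescoping gives

$$\frac1N\sum_tc_{i_t}(w_t)+\Phi_T=\frac1T\sum_t\big[ks_t(i_t)+\rho_t\Phi_{t-1}\big].$$

Take expectations, apply Eq. (9), and use $\frac1T\sum_t(1-\rho_t)=(1-1/T)^T\le1/e$. □

### 3.3 Proof of Lemma 3

*Proof.* Write $c_i=c_i(w)\ge0$. Let $\pi_t(i)$ be the probability that $i_t=i$, given the history before step $t$. A sample must enter the pool and then be picked from $b$ candidates, so

$$\pi_t(i)\le\frac{\lfloor nb/k\rfloor}{n}\cdot\frac1b\le\frac1k.$$

This is the only property of the selection rule that we use.

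For a fixed $U\subseteq V$, let $Y(U)=|\{t:i_t\in U\}|$ and $X(U)=\sum_t\sum_{i\in U}\pi_t(i)$. The difference $Y(U)-X(U)$ is a sum of martingale differences, whose conditional variances are at most $\sum_{i\in U}\pi_t(i)$. Consequently,

$$\mathbb EY(U)=\mathbb EX(U),\qquad\mathbb E\big(Y(U)-X(U)\big)^2\le\mathbb EX(U),\qquad X(U)\le N\min(|U|,k). \tag{10}$$

**1) Suppose $k\ge\delta^{-2}$, so that $N=1$.** Number the samples so that $c_1\ge\dots\ge c_n$, and put $c_{n+1}=0$. Let $U_j=\{1,\dots,j\}$, $X_j=X(U_j)$, $Y_j=Y(U_j)$ and $r=\lceil\sqrt k/2\rceil$. Extend $S=\{i_1,\dots,i_k\}$ to a set $A$ of size $\min(n,k+r)$ by adding the lowest-numbered missing samples.

If $U_j\subseteq A$, then $|A\cap U_j|=j\ge X_j$. Otherwise $|A|=k+r$ and every added sample lies in $U_j$. In that case $|A\setminus U_j|=|S\setminus U_j|\le k-Y_j$, so $|A\cap U_j|\ge Y_j+r$. Either way,

$$X_j-|A\cap U_j|\le(X_j-Y_j-r)_+\le\frac{(X_j-Y_j)^2}{4r}.$$

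Summation by parts and Eq. (10) now give

$$\begin{aligned}\mathbb E\Big[\sum_tc_{i_t}-\sum_{i\in A}c_i\Big]&=\sum_{j=1}^n(c_j-c_{j+1})\,\mathbb E\big[X_j-|A\cap U_j|\big]\\&\le\frac1{4r}\sum_{j=1}^n(c_j-c_{j+1})\min(j,k)=\frac{c_1+\dots+c_k}{4r}\le\frac{g(w)}{4r}.\end{aligned}$$

Next, list $A$ in any order and keep the $k$ elements with the largest marginal gains for $G_w$ along that order. By submodularity, they form a set of value at least $kG_w(A)/|A|$. Hence

$$\sum_{i\in A}c_i+\Phi_T=\sum_{i\in A}c_i+H(S)\le G_w(A)\le(1+r/k)\,g(w).$$

Adding the last two bounds proves this case, because

$$1+\frac rk+\frac1{4r}\le1+\frac1{\sqrt k}+\frac1k\le1+\delta+\delta^2\le\frac1{1-\delta}.$$

**2) Suppose $k<\delta^{-2}$, so that $N\ge\delta^{-2}$.** We use the following consequence of pipage rounding (Călinescu et al., 2011). Let $G$ be monotone submodular, and let a random set contain each $i$ independently with probability $z_i$, where $\sum_iz_i\le k$. Then the expected value of $G$ on this set is at most $\max_{|A|\le k}G(A)$.

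Put $y_i=Y(\{i\})/N$, $x_i=X(\{i\})/N\le1$ and $z_i=\min(1,y_i)$. Then $\sum_iz_i\le k$. Given the draws, $R_T$ contains distinct samples independently, with probabilities $1-(1-1/N)^{Ny_i}\le z_i$. Monotonicity of $H$ and the quoted fact for $G_w$ give $\sum_ic_iz_i+\Phi_T\le g(w)$. Equivalently,

$$\sum_ic_iy_i+\Phi_T\le g(w)+\sum_ic_i(y_i-1)_+. \tag{11}$$

When $y_i>1$, we have $y_i-1\le\frac\delta2+\frac{(y_i-1)^2}{2\delta}$ and $y_i-1\le y_i-x_i$. So in all cases

$$(y_i-1)_+\le\frac\delta2\,y_i+\frac{(y_i-x_i)^2}{2\delta}.$$

By Eq. (10), $\mathbb E(y_i-x_i)^2\le\mathbb Ey_i/N\le\delta^2\mathbb Ey_i$. Thus $\mathbb E(y_i-1)_+\le\delta\,\mathbb Ey_i$. Taking expectations in Eq. (11) and using $\Phi_T\ge0$ gives $(1-\delta)\,\mathbb E[\sum_ic_iy_i+\Phi_T]\le g(w)$, which is the claim. □

### 3.4 Proof of Theorem 1

*Proof.* Within a pass, let $D_t=\|w_t-w^*\|^2$ and $\nabla_t=\nabla\ell_{i_t}(w_t)$. Strong convexity and nonexpansiveness of $\Pi_W$ give

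$$\ell_{i_t}(w_t)-\ell_{i_t}(w^*)+\frac\beta2D_t\le\langle\nabla_t,w_t-w^*\rangle\le\frac{D_t-D_{t+1}}{2\eta}+\frac\eta2\|\nabla_t\|^2.$$

Each $c_i-\ell_i$ is a nonnegative constant. By Eq. (3) and $\eta L\le\delta$,

$$(1-\delta)c_{i_t}(w_t)+\frac\beta2D_t\le c_{i_t}(w^*)+\frac{D_t-D_{t+1}}{2\eta}+\frac{\eta\Gamma^2}{2}.$$

Sum over $t$, divide by $N$, and add the inequality $(1-\delta)\Phi_T\le\Phi_T$. Take expectations, applying Lemma 2 on the left and Lemma 3 with $w=w^*$ on the right. Finally, average over the $p$ passes. The distances telescope, and we obtain

$$(1-\delta)^2\Big(\bar g-\frac{H_k}{e}\Big)-\delta(1-\delta)H_k+\frac{k\beta}{2}\bar D\le\frac{g^*}{1-\delta}+\frac{\|w_0-w^*\|^2}{2\eta Np}+\frac{\eta k\Gamma^2}{2}.$$

Here $\bar g$ and $\bar D$ are the averages of $\mathbb E\,g(w_t)$ and $\mathbb ED_t$ over all $pT$ steps.

Divide by $(1-\delta)^2\in[1/2,1]$, and use $H_k\le g^*$ and $N\ge1$:

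$$\bar g-g^*+\frac{k\beta}{2}\bar D\le\frac{H_k}{e}+\psi(\delta)g^*+\frac{\|w_0-w^*\|^2}{\eta p}+\eta k\Gamma^2,$$

where $\psi(\delta)=(1-\delta)^{-3}+\delta/(1-\delta)-1$. The function $\psi$ is convex on $[0,1/6]$, with $\psi(0)=0$ and $\psi(1/6)=0.928$. So $\psi(\delta)\le6\delta=\epsilon$. Jensen's inequality now gives Eq. (5). Eq. (6) follows from Eq. (4) and Lemma 1. □

### 3.5 Proof of Corollary 1

*Proof.* If $w_0$ minimizes $\ell_i$, then $\frac\beta2\|w_0-w^*\|^2\le\ell_i(w^*)$. In the regularized case, the same inequality holds for $w_0=0$ and every $i$. The average of $\ell_i(w^*)$ over $V$ is at most the average of its $k$ largest values, which is at most $g^*/k$. Thus $\mathbb E\|w_0-w^*\|^2\le2g^*/(k\beta)$ for both initializations.

Apply Theorem 1 conditionally on $w_0$, with $\Gamma=0$. Then

$$\mathbb E\mathcal R\le\epsilon g^*+\frac{12Lg^*}{\epsilon pk\beta}\le2\epsilon g^*.$$

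If $k\ge36L/(\beta\epsilon^2)$, then $p=1$. Also $k\ge\delta^{-2}$, because $L\ge\beta$, so $N=M=1$. □

### 3.6 Proof of Proposition 1

*Proof.* Let $x=\frac{k\beta}2\|\hat w-w^*\|^2$. The point $\hat w$ minimizes the $k\beta$-strongly convex function $w\mapsto G_w(\hat A)$. With Eq. (4), this gives

$$g^*\ge G_{w^*}(\hat A)\ge G_{\hat w}(\hat A)+x\ge\alpha g(\hat w)+x\ge\alpha g^*+(1+\alpha)x.$$

Both upper bounds follow.

For tightness, let $q=1-1/k$, $\alpha=1-q^k$ and $0<s<1/\alpha-1$. Put $\varphi(a)=(1+s)(1-q^a)$ and $s'=1-\varphi(k)>0$. Let $V$ consist of two disjoint $k$-sets $V_0$ and $V_1$. With $a_h=|A\cap V_h|$, define

$$F(A)=1-\big(1-\varphi(a_0)\big)(1-a_1/k).$$

The marginal gains are $(1+s)q^{a_0}(1-a_1/k)/k$ on $V_0$ and $(1-\varphi(a_0))/k$ on $V_1$. They are nonnegative and nonincreasing in both counts, so $F$ is monotone submodular. Take $\lambda=1$, with losses $s'w^2/k$ on $V_0$ and $s(w-1)^2/k$ on $V_1$.

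At $w=0$, as long as $a_1=0$, every unselected sample increases $G_0$ by $(1+s)q^{a_0}/k$. Greedy may therefore return $V_0$, which makes $\hat w=0$ stationary.

At $w=1$, every $k$-set has value $1-(1-\varphi(a_0)-s')a_0/k\le1$. Since $g\ge F(V_1)=1$ everywhere, we have $w^*=1$ and $g^*=1$.

Now $g(0)\ge G_0(V_1)=1+s$, which approaches $1/\alpha$ as $s\uparrow1/\alpha-1$. For $s=(1-\alpha)/(1+\alpha)$ we get $s'=s$, so $k\beta|\hat w-w^*|^2=2s$. □

### 3.7 Proposition 2

Both parts of Theorem 2 use the following losses. Take $\lambda=1$, a number $\theta>0$ and a partition $V=V_1\cup\dots\cup V_m$. Let $v_1,\dots,v_m$ be the standard basis of $\mathbb R^m$. For $i\in V_h$, define:

- **Squared losses:** $\ell_i=\frac{\theta}{2k}Z_h$ with $Z_h(w)=\|w-v_h\|^2$. Here $k\beta=\theta$, and the *error* of $w$ is $k\beta\|w-w^*\|^2$.
- **Hinge losses:** $\ell_i=\frac\theta kZ_h$ with $Z_h(w)=\big(1-\frac1m-\langle w,v_h-\frac1m\mathbf 1\rangle\big)_+$. Here the *error* of $w$ is $g(w)-g^*$.

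**Proposition 2.** *For both families, $\frac1m\sum_hZ_h(w)\ge1-\frac1m$ for all $w$. Moreover, suppose that a $k$-set $O\subseteq V_j$ satisfies*

$$F(A)\le F(O)-\theta\,|A\setminus V_j|/k\qquad\text{whenever }|A|=k. \tag{12}$$

*Then $g^*=F(O)$, and every $w$ has error at least $\theta Z_j(w)$.*

*Proof.* The mean squared distance to the $v_h$ is smallest at their centroid, where it equals $1-1/m$. For hinge losses, drop the positive parts and use $\sum_h(v_h-\frac1m\mathbf 1)=0$.

In both families, $\ell_i(v_j)$ is $0$ on $V_j$ and $\theta/k$ elsewhere. So Eq. (12) gives $g(v_j)\le F(O)$. On the other hand, $g(w)\ge F(O)+\sum_{i\in O}\ell_i(w)$ for all $w$. Hence $g^*=F(O)$, and the claim for hinge losses follows. For squared losses the minimizer is unique, so $w^*=v_j$ and the error equals $\theta Z_j(w)$. □

### 3.8 Proof of Theorem 2

*Proof.* Fix integers $m,u\ge2$ so large that

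$$e^{-1-1/u}\,\frac{1-1/m}{1+1/u}>\frac1e-\epsilon. \tag{13}$$

**(a) The hidden set.** For an integer $\tau\ge1$, put $K=u\tau$, $k=K+\tau$ and $q=1-1/K$. Let each $V_h$ have $n'=18(u+1)k$ elements, so that $n=18m(u+1)^2\tau$. On the nonnegative integers, define

$$\phi(s)=\begin{cases}q^s,&s\le k,\\ q^k\big(1-(s-k)/K\big)_+,&s\ge k.\end{cases}$$

The decrement $\Delta(s)=\phi(s)-\phi(s+1)$ equals $q^{\min(s,k)}/K$ for $s<k+K$, and is $0$ afterwards. It is nonincreasing and satisfies $\Delta(s)\ge\phi(s)/K$.

For a $k$-set $O\subseteq V_j$, write $a=|A\cap O|$ and $a'=|A\setminus O|$. Define

$$C_O(A)=1-\phi\big(a'+\min(a,\tau)\big)\Big(1-\frac{(a-\tau)_+}{K}\Big),\qquad F_O(A)=\kappa C_O(A)+(1-\kappa)\frac{|A|}{K}.$$

The gain in $C_O$ from a new element is

- $\Delta(a'+\min(a,\tau))\,(1-(a-\tau)_+/K)$, if it lies outside $O$;
- $\Delta(a'+a)$, if it lies in $O$ and $a<\tau$;
- $\phi(a'+\tau)/K$, if it lies in $O$ and $a\ge\tau$.

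These gains are nonnegative and nonincreasing in $a$ and $a'$. At the transition $a=\tau$, this uses $\Delta(a'+\tau-1)\ge\phi(a'+\tau)/K$. So $F_O$ is monotone submodular with $F_O(\emptyset)=0$. Its singletons have value $1/K$ and all its gains are at least $(1-\kappa)/K$, so its curvature is at most $\kappa$.

We have $C_O(O)=1$. For $|A|=k$, the quantity $1-C_O(A)$ equals $q^k$ if $a\le\tau$, and $q^{a'+\tau}a'/K$ otherwise. Both are at least $q^ka'/k$, and $a'\ge|A\setminus V_j|$. Thus Eq. (12) holds with $\theta=\kappa q^k$, and $1\le g^*=F_O(O)\le1+1/u$. The losses depend on neither $j$ nor $O$.

*Indistinguishability.* Let $F_\circ(A)=\kappa(1-\phi(|A|))+(1-\kappa)|A|/K$. Then $F_O(A)=F_\circ(A)$ if $a\le\tau$. The same holds if $|A|\ge3k$, since then $a'\ge k+K$ and both values of $\phi$ vanish. For a fixed $A$ with $|A|<3k$ and a uniformly random $k$-set $O\subseteq V_j$,

$$\Pr[a\ge\tau]\le\binom{3k}{\tau}\Big(\frac k{n'}\Big)^\tau\le\Big(\frac{3ek^2}{\tau n'}\Big)^\tau\le2^{-\tau}.$$

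Consider an algorithm making at most $2^{\tau/2}$ queries. This budget is $2^{\nu n}$ for a constant $\nu>0$. Fix the algorithm's random bits, and let $w_\circ$ be its output on $F_\circ$. For each $j$, with probability at least $1-2^{-\tau/2}$ over $O\subseteq V_j$, it receives the same answers from $F_O$ and again outputs $w_\circ$.

Choose $j$ uniformly. Errors are nonnegative, so by Proposition 2 the expected error is at least

$$(1-2^{-\tau/2})\,\kappa q^k\,(1-1/m).$$

After averaging over the random bits, some fixed pair $(j,O)$ has at least this expected error. Since $q^k\to e^{-1-1/u}$ as $\tau\to\infty$ and $g^*\le1+1/u$, Eq. (13) proves (a).

**(b) Coverage functions.** We use Proposition 3.2 of Ezra et al. (2024, arXiv version), which extends Feige (1998). Fix $\Lambda>1$ and $0<\xi<1/e$. The input is an integer $k$ and a set system in which every set covers exactly a $1/k$ fraction of the universe. Let $C(A)$ be the fraction covered by a subfamily $A$. It is NP-hard to distinguish the following cases:

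- **Yes:** some $A$ of size $k$ has $C(A)=1$.
- **No:** $1-C(A)\ge e^{-|A|/k}-\xi$ whenever $|A|\le\Lambda k$.

By Eq. (13), we can fix positive rationals $\xi$ and $\theta$ with $\theta\le1/e-m\xi$ and $\theta(1-1/m)>1/e-\epsilon$. Take $\Lambda=\lceil\ln(1/\xi)\rceil$. The No inequality then holds for all $A$, since its right side is negative for larger sets.

Taking $r$ disjoint copies of an instance replaces $k$ by $rk$. This preserves the Yes case, and it preserves the No case by convexity of the exponential. We can therefore map any $m$ Boolean formulas, in polynomial time, to instances $C_1,\dots,C_m$ with a common $k$, on disjoint ground sets $V_1,\dots,V_m$. Satisfiable formulas give Yes instances, and the others give No instances. Define

$$F(A)=1-\prod_{h=1}^m\big(1-C_h(A\cap V_h)\big).$$

This is a coverage function on the product of the universes. It has polynomial size because $m$ is fixed. Attach the losses of Appendix 3.7.

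Suppose formula $j$ is the only satisfiable one, and let $O\subseteq V_j$ be a cover of size $k$, so that $F(O)=1$. For $|A|=k$, the $j$th factor is at least $1-|A\cap V_j|/k=|A\setminus V_j|/k$. The product of the other factors is at least

$$\prod_{h\ne j}\big(e^{-|A\cap V_h|/k}-\xi\big)\ge e^{-1}-m\xi\ge\theta.$$

So Eq. (12) holds and $g^*=1$. An algorithm with either of the guarantees in (b) must return $\hat w$ with

$$Z_j(\hat w)\le\frac{1/e-\epsilon}{\theta}<1-\frac1m.$$

By Proposition 2, an index $h$ maximizing $Z_h(\hat w)$ differs from $j$. Thus, from any $m$ formulas, we can discard one that is not the only satisfiable formula among them.

This decides satisfiability by a known pruning argument (see Ogihara, 1995). Start with a list containing the input formula. For each variable in turn, replace every formula on the list by its two restrictions. Then apply the discarding rule to groups of $m$ until fewer than $m$ formulas remain. The list never has more than $2m$ members, and it contains a satisfiable formula exactly when the input is satisfiable. At the end all formulas are constants, so $\mathrm P=\mathrm{NP}$.

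For a guarantee in expectation, repeat the algorithm independently for each discarding step. Scale each vector $(Z_h(\hat w))_h$ down so that its mean is exactly $1-1/m$, and average the resulting vectors. Their coordinates lie in $[0,m]$. If $j$ is the only satisfiable index, the expectation of coordinate $j$ is below $1-1/m$ by a fixed constant. By Hoeffding's inequality, the probability that $j$ is a largest coordinate of the average is exponentially small in the number of repetitions. A union bound over the discarding steps gives $\mathrm{NP}\subseteq\mathrm{BPP}$. □
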